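# Occam's Razor and Generic Marginals Suffice for the Unsupervised Learning of Disentangled Representations

Claude

*Autonomous unpublished manuscript*

## Abstract

Factors of variation cannot be recovered from unlabeled data without inductive biases, because entangled models explain the data equally well. Known remedies restrict the form of the generator or add side information. We show that two general-purpose biases can replace both. Our main theorem states that an entangled model can fit generic data only by memorizing the marginal distributions of the true factors. Suppose that each of $d$ marginals is randomly perturbed, with small amplitude $\delta$, at about $m$ locations. Then the disentanglement error of any autoencoder with a learned factorized prior is at most a constant times $\mathrm{Gap}/\delta^2+(I+d)/m$. Here $\mathrm{Gap}$ is bounded by the shortfall of the ELBO, and $I$ is the information that the encoder and decoder hold about the perturbation, which is at most their description length. The generator may be discontinuous or stochastic, provided that the observation determines the factors. The dependence on $\mathrm{Gap}$ and $I$ is optimal. As consequences, we obtain a provable rule for unsupervised model selection, disentanglement from a number of unlabeled samples polynomial in the description length of the generator, and exact identifiability within every countable class of models.

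## 1 Introduction

A standard picture in representation learning is that data arises in two stages. Nature draws independent factors of variation $z=(z_1,\dots,z_d)$, and a generator $P(x\mid z)$ turns them into an observation $x$. A representation $y=(y_1,\dots,y_k)$ of $x$ is *disentangled* if each factor can be read from a coordinate of its own. Variational autoencoders (VAEs) pursue this goal by fitting an encoder and a decoder under a factorized prior.

Locatello et al. (2019) showed that fitting the data is not enough. Every factorized density is preserved by infinitely many maps that mix all of its coordinates, so inductive biases are needed on both the models and the data. In a large experimental study, they also found no way to pick out well-disentangled models without labels. They asked for the relevant biases to be made explicit, and named unsupervised model selection as a central open problem.

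Most later answers assume that the generator has a special geometric or algebraic form. Our starting point is instead a feature of the impossibility proof. Its entangling maps are built from the cumulative distribution functions of the true factors, so they must be rebuilt whenever a marginal changes. The true generator needs no such tuning. We prove that this is unavoidable: *every* entangled explanation has to be tuned to the marginals, and we determine how much information the tuning takes.

**Our contributions.**

- We prove an inequality that bounds entanglement by lack of fit plus memorization (Theorem 1). Its constant does not depend on the dimension of the observations, the number of codes, or the regularity of the generator, encoder or decoder. It extends to factors with bounded dependence.
- We give an unsupervised model selection rule with a guarantee: refit the factorized prior of each candidate on fresh unlabeled data and keep the best evidence lower bound (ELBO) (Theorem 2).
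- We show that, for generic marginals, any known family of $e^K$ generators can be disentangled from $\mathrm{poly}(K,d,1/\varepsilon)$ unlabeled samples (Corollary 1).
- We show that an arbitrarily small smooth random change of the marginals removes all exact solutions that split a factor across codes from any countable model class (Theorem 3). One such class consists of all models given by finite programs.
- We prove that the fit term and the memorization term are both tight up to constants (Theorem 4).

## 2 Other related work

Nonlinear independent component analysis (ICA) is not identifiable in general (Hyvärinen & Pajunen, 1999). It becomes identifiable when the factor distribution varies across observed environments (Hyvärinen & Morioka, 2016; Khemakhem et al., 2020). We borrow from that work the use of likelihood ratios that are additive over the codes, although our learner sees only one distribution.

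Results for a single distribution restrict the generator. They use local isometry (Horan et al., 2021), conformality or orthogonality (Buchholz et al., 2022; Simon et al., 2026), or sparse Jacobians (Zheng et al., 2022). Others contrast the regularity of the generator with that of the prior: piecewise affine maps with Gaussian mixtures (Kivva et al., 2022; Wu, 2026), diffeomorphisms with discontinuous densities (Barin-Pacela et al., 2024), and analytic maps with kinked densities (Manring & Huang, 2026). Stability is known for nearly isometric generators (Buchholz & Schölkopf, 2024; Nelson et al., 2026). For flexible classes it is a real obstacle, since such classes can approximate the counterexamples that they exclude (Manring & Huang, 2026). These results allow specific marginals and uncountable classes, so ours do not contain them. To our knowledge, ours is the first single-distribution guarantee that is stable under approximate fit and imposes no functional form on the generator.

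Our assumption on the data is a version of the independence of cause and mechanism (Janzing & Schölkopf, 2010), phrased as in smoothed analysis (Spielman & Teng, 2004). The closest earlier idea is due to Gresele et al. (2021). They remark that the rotated-Gaussian counterexample depends on the source distribution and should therefore violate this principle. They then show that an existing criterion for the principle fails to exclude it, and turn to a condition on the Jacobian. In causal discovery, Janzing & Steudel (2010) argue that an additive-noise model in the wrong direction requires a similar tuning.

Simplicity has long been proposed as a route to source separation (Pajunen, 1998; Hochreiter & Schmidhuber, 1999), and Hsu et al. (2023) report good results from quantized codes with strong weight decay. Duan et al. (2020) select models by agreement between training runs.

## 3 Setting

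All spaces are standard Borel, all maps are measurable, and logarithms are natural. We write $H^2(A,A')=\int(\sqrt{dA}-\sqrt{dA'})^2$ for the squared Hellinger distance. It is at most $\mathrm{KL}(A\|A')$.

**Data.** Let $P_0$ be a distribution on an observation space $\mathcal X$. The factors are functions $z_i:\mathcal X\to[0,1]$ that are independent under $P_0$. Thus $x$ determines $z$, but it may also contain arbitrary noise. Fix an integer resolution $m\ge1$ and a constant $\Lambda\ge1$. We assume that the law $\mu_i$ of each $z_i$ is spread out:
$$\mu_i\big(\{t:|t-a/m|<1/m\}\big)\le\Lambda/m,\qquad a=0,\dots,m.\tag{1}$$
A density bounded by $\Lambda/2$ suffices. Factors on a fine grid are also allowed.

Let $\psi_0,\dots,\psi_m\ge0$ be functions on $[0,1]$ that sum to one, with $\psi_a(t)=0$ for $|t-a/m|\ge1/m$. Smooth bumps and indicators of bins are examples. Draw independent $\theta_{ia}\in[-\delta,\delta]$, each of variance at least $\delta^2/3$, where $\delta>0$. The data distribution is
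$$P_\theta(dx)\propto\exp\Big(\sum_{i=1}^d\sum_{a=0}^m\theta_{ia}\psi_a(z_i(x))\Big)P_0(dx).\tag{2}$$
This changes each marginal slightly. It preserves the independence of the factors and the generator $P(x\mid z)$. The vector $\theta$ is drawn once, and the learner knows neither $\theta$ nor $P_0$.

**Considered models.** An *autoencoder* $h$ consists of a code space $\mathcal Y_1\times\dots\times\mathcal Y_k$, an encoder $q(dy\mid x)$ and a decoder $p(dx\mid y)$. Both are arbitrary Markov kernels. The prior is not part of $h$.

**Considered metrics.** For a data distribution $P$ and a prior $\nu$, put $Q(dx,dy)=P(dx)q(dy\mid x)$ and $M_\nu(dx,dy)=\nu(dy)p(dx\mid y)$. Lack of fit is measured by
$$\mathrm{Gap}(h;P)=\inf_{\nu=\nu_1\otimes\dots\otimes\nu_k}H^2(Q,M_\nu).$$
This quantity does not involve the factors. When densities exist, $\mathrm{KL}(Q\|M_\nu)$ is the expected log-density of the data minus the expected ELBO, so this shortfall bounds the gap. For an invertible deterministic autoencoder, the total correlation of the codes bounds the gap. By the triangle inequality,
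$$\big|\mathrm{Gap}(h;P)^{1/2}-\mathrm{Gap}(h;P')^{1/2}\big|\le H(P,P').\tag{3}$$

Entanglement is measured by the expected number of factors that cannot be read from a single code:
$$\mathrm{Err}_m(h;P)=\sum_{i=1}^d\ \min_{j}\ \inf_{w:\mathcal Y_j\to[0,1]}Q\big(|w(y_j)-z_i|\ge2/m\big).$$
To require that different factors use different codes, we also define, for $k\ge d$,
$$\mathrm{Dis}_m(h;P)=\inf\ Q\big(|w_i(y_{j(i)})-z_i|\ge2/m\text{ for some }i\big).$$
Here the infimum is over *distinct* indices $j(1),\dots,j(d)$ and readouts $w_1,\dots,w_d$. A code with limited capacity cannot hold two factors. Precisely, if every code takes at most $m^2/(400\Lambda^2)$ values and $d\delta\le1$, then $\mathrm{Dis}_m\le2\,\mathrm{Err}_m$ under $P_\theta$ (Lemma 3).

**Inductive biases.** The bias on the data is that the fine detail $\theta$ of the marginals is drawn independently of the generator. The bias on the models is Occam's razor, applied to the encoder and decoder but not to the prior.

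## 4 Possibility result

We first ask what it costs an entangled model to fit the data. Theorem 1 shows that the cost is of order $m$ nats about the marginals for each entangled factor. The proof is in Appendix A.

**Theorem 1.** *There is a constant $C$, depending only on $\Lambda$, such that the following holds whenever $d\delta\le1$.*

*(i) Let $h$ be a random autoencoder that may depend on $\theta$ in any way. Then*
$$\mathbb E\,\mathrm{Err}_m(h;P_\theta)\le C\left(\frac{\mathbb E\,\mathrm{Gap}(h;P_\theta)}{\delta^2}+\frac{I(h;\theta)+d}{m}\right).$$

*(ii) Fix a countable class $\mathcal H$ of autoencoders, description lengths $K(h)$ with $\sum_{h\in\mathcal H}e^{-K(h)}\le1$, and $\alpha\in(0,1)$. With probability at least $1-\alpha$ over $\theta$, every $h\in\mathcal H$ satisfies*
$$\mathrm{Err}_m(h;P_\theta)\le C\left(\frac{\mathrm{Gap}(h;P_\theta)}{\delta^2}+\frac{K(h)+d+\log(1/\alpha)}{m}\right).$$

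In part (i), $I$ denotes mutual information, and $h$ ranges over a family on which the two metrics are measurable.

Part (ii) has the form of the Occam bound of supervised learning, yet it involves no labels. The rescaled gap plays the role of the training error. The resolution $m$ of the marginals plays the role of the number of labeled examples. The true model need not belong to $\mathcal H$, and the bound holds however $h$ was found.

The theorem is consistent with the impossibility result. Whenever the factors have densities, $P_\theta$ still has entangled explanations with zero gap. Part (i) says that any procedure that finds one has stored information about $\theta$ in its encoder or decoder. The true autoencoder stores none, since it leaves $\theta$ to the prior.

The proof has three steps. An autoencoder that is not tuned to $\theta$ must fit many of the distributions $P_\theta$, and the log-likelihood ratio of any two of them is then nearly a sum of functions of single codes. Concentration of measure transfers this property to the individual bumps $\psi_a(z_i)$. Finally, distant bumps are never active together, and a sum of independent terms can behave in this way only if one term dominates.

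**Larger perturbations and misspecification.** For any $\delta\le1$, we may condition on the coefficients of the other factors and apply the theorem with $d=1$. This bounds the error of each factor separately. By (3), data at Hellinger distance $\eta$ from $P_\theta$ only adds a term of order $\eta^2/\delta^2$.

**Dependent factors.** Appendix A proves Theorem 1 under two weaker conditions.

- **(D1)** The law of $z$ under $P_0$ is at most $\Lambda\cdot\mu_1\otimes\dots\otimes\mu_d$, for some probability measures $\mu_i$ that satisfy (1).
- **(D2)** The model $h$ includes an interaction $\omega(y)\in[1,\Lambda]$, and its priors are proportional to $\omega(y)\,\nu_1(dy_1)\cdots\nu_k(dy_k)$.

Both the factors and the codes may therefore be correlated, provided that the interaction is counted as part of the model. The rest of the main text uses independent factors and $\omega=1$.

## 5 Key consequences

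### 5.1 Can well-disentangled models be selected without labels?

Consider the following procedure.

1. Use $n_0\ge0$ unlabeled samples to train a pool of at most $e^K$ autoencoders, with any architectures, objectives and random seeds. Each has $k\ge d$ codes with values in $\{1,\dots,B\}$.
2. Draw $n\ge1$ fresh unlabeled samples $x_1,\dots,x_n$. Freeze each autoencoder and refit its prior, setting $\nu_j(y_j)=\frac1n\sum_tq(y_j\mid x_t)$.
3. Return the autoencoder $\hat h$ with the largest value of $\sum_t\mathrm{ELBO}_{h,\nu}(x_t)$.

We assume that $P_0$ and the decoders have densities with respect to a common measure, so that
$$\mathrm{ELBO}_{h,\nu}(x)=\sum_yq(y\mid x)\log\frac{\nu(y)\,p(x\mid y)}{q(y\mid x)}.$$
Let $\kappa$ be the smallest value of $\mathrm{KL}(Q\|M_\nu)$ over the pool and over factorized priors, for data $P_\theta$.

**Theorem 2.** *If $d\delta\le1$ and $B\le m^2/(400\Lambda^2)$, then, with $C$ depending only on $\Lambda$,*
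$$\mathbb E\,\mathrm{Dis}_m(\hat h;P_\theta)\le C\left(\frac{\mathbb E\kappa}{\delta^2}+\frac{K+kB\log(n+1)}{n\delta^2}+\frac{K+d+n_0d\delta^2}{m}\right).$$

The proof is in Appendix B. The size of the networks does not appear. A training set with $n_0\ll m/(d\delta^2)$ is too small to reveal $\theta$, so no network can memorize it. A larger validation set then exposes the entangled candidates.

**Implications.** If the pool contains a model that fits accurately enough, then held-out likelihood with a refitted prior selects a disentangled one. Labels, a second environment and agreement between runs are not needed.

### 5.2 Do polynomially many unlabeled samples suffice?

So far the resolution $m$ was fixed. We now let the marginals have some random detail at every scale, so that a single model of the data serves learners of every size.

Fix a $C^\infty$ function $\psi\ge0$ that vanishes outside $(-1,1)$ and satisfies $\sum_{a\in\mathbb Z}\psi(t-a)=1$. Given base densities $p_i^0$ on $[0,1]$ and amplitudes $\delta_\ell>0$ with $\sum_\ell\delta_\ell\le1$, let $z_i$ have density
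$$p_i(t)\propto p_i^0(t)\exp\Big(\sum_{\ell\ge1}\delta_\ell\sum_{a=0}^{2^\ell}\xi_{i\ell a}\,\psi(2^\ell t-a)\Big),\tag{4}$$
where the $\xi_{i\ell a}$ are independent and uniform on $[-1,1]$.

By a *generator* we mean a kernel $P(dx\mid z)$ together with a map that recovers $z$ from $x$ almost surely. Its *$B$-level autoencoder* encodes $x$ by recording which of $B$ equal intervals contains each $z_i$. It decodes by drawing $z$ uniformly from the resulting cell and applying the generator. This autoencoder does not depend on the marginals.

**Corollary 1.** *Let each $\log p_i^0$ be $L$-Lipschitz, and let $\delta_\ell=\tau2^{-3\ell/2}$ with $0<\tau\le1$. Suppose that the true generator lies in a known family of at most $e^K$ generators. There are constants $C_1,C_2$, depending only on $L$ and $\psi$, with the following property. For $\varepsilon\in(0,1)$, let $m$ be the least power of two with $m\ge C_1(K+d)/(\varepsilon\tau^2)$, and suppose that*
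$$\frac{n}{\log(n+1)}\ge\frac{C_2\,d\,m^5}{\varepsilon\tau^2}.$$
*For a suitable $B$ of order $m^2$, maximizing the ELBO of $n$ samples over the $B$-level autoencoders of the family and over factorized priors gives $\mathbb E\,\mathrm{Dis}_m\le\varepsilon$.*

The proof is in Appendix B.

**Implications.** The family is arbitrary, and it may contain the true generator composed with many entangling maps. Only its description length $K$ affects the sample bound. The dimension of the observations plays no role.

### 5.3 Are the factors identified exactly?

With an exact fit, the amplitudes in (4) may decay as fast as we like. For example, $\delta_\ell=\tau2^{-\ell^2}$ gives a $C^\infty$ perturbation of the log-densities that tends to zero in every $C^r$ norm as $\tau\to0$.

**Theorem 3.** *Fix a generator, bounded base densities and a countable class $\mathcal H$ of autoencoders. Let $P$ be the data distribution with marginals (4). Almost surely, every $h\in\mathcal H$ with $\mathrm{Gap}(h;P)=0$ has the following properties, up to null sets.*

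*(i) Each factor is a function of a single code.*

*(ii) Suppose also that the generator and the encoder are deterministic. Then the factors are partitioned into blocks, one for each nonconstant code, and each such code is an invertible function of its block. Hence at most $d$ codes are nonconstant. If exactly $d$ are, they equal the factors up to a permutation and invertible coordinatewise maps.*

The proof is in Appendix C.

**Implications.** The autoencoders specified by finite programs form a countable class. For almost all marginals (4), none of the entangled models supplied by the impossibility theorem belongs to it.

### 5.4 Can the bound be improved?

Let $d\ge2$ and $d\delta\le1$. Let $x=z$ be uniform on $[0,1)^d$ under $P_0$, let $\psi_a$ be the indicator of $[a/m,(a+1)/m)$, and let the $\theta_{ia}$ be uniform on $\{-\delta,\delta\}$.

**Theorem 4.** *In this setting, let $60\le r\le m$ be an integer and put $E=(d-1)r/m$.*

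*(i) There is a fixed class of at most $2^{mE}$ autoencoders such that, for every $\theta$, one of them has $\mathrm{Gap}=0$ and $\mathrm{Err}_m\ge E/6$. For $r=m$, it has $\mathrm{Err}_m\ge(d-1)(1-30/m)$.*

*(ii) There is a single autoencoder that, for every $\theta$, has $\mathrm{Gap}\le4\delta^2E$ and $\mathrm{Err}_m\ge E/6$.*

The proof is in Appendix D. The same example shows why the prior must be learned and left out of the description length. With a fixed prior, an autoencoder fits at most one of the $(2^m-1)^d$ distinct distributions $P_\theta$ exactly. A class that fits all of them then needs description length of order $dm$, whether or not it is disentangled.

**Implications.** The threshold is at description length of order $dm$. Far below it, a good fit forces most factors into single codes. Above it, a perfect fit guarantees essentially nothing.

## 6 Conclusions

We proved that an entangled autoencoder can fit generic factor distributions only by memorizing them, and we determined the amount of memorization up to constants. This yields label-free model selection, polynomial sample complexity and exact identifiability without assumptions on the form of the generator. We see three directions for further work.

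**Inductive biases in benchmarks.** The study of Locatello et al. (2019) used uniformly distributed factors and a fixed Gaussian prior. Each of these choices removes the effect analyzed here. It would be informative to repeat the study with irregular marginals and refitted priors. We have not run this experiment.

**Practical scale.** Our constants and exponents are not optimized. The guarantees need a fit that is accurate relative to $\delta^2$, and marginals with more random detail than the model has memorized. How often real data and trained models meet these conditions is an empirical question.

**Computation.** Our results are statistical. Theorem 2 does not say how to train a pool that contains a good model, and Corollary 1 searches an exponentially large family. Efficient training methods that keep the marginals out of the encoder and decoder remain to be found.

## A Proof of Theorem 1

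We work under (D1) and (D2). For a product measure $\nu$, the model distribution is now
$$M_\nu(dx,dy)=Z_\nu^{-1}\,\omega(y)\,\nu(dy)\,p(dx\mid y),\qquad Z_\nu=\int\omega\,d\nu\in[1,\Lambda].$$
The letter $C$ denotes constants that depend only on $\Lambda$. Norms $|\cdot|$ are Euclidean for vectors and Frobenius for matrices.

We use Talagrand's convex concentration inequality (Talagrand, 1996; Ledoux, 2001, Corollary 4.10, rescaled). If $\theta$ has independent coordinates in $[-\delta,\delta]$ and $\varphi$ is convex and $\lambda$-Lipschitz, then
$$\Pr\big(|\varphi(\theta)-\operatorname{med}\varphi|\ge u\big)\le4\exp\big(-u^2/(16\delta^2\lambda^2)\big).\tag{5}$$
We also use two elementary bounds for probability measures $A,A'$ and events $\mathcal E$:
$$A(\mathcal E)\le2A'(\mathcal E)+2H^2(A,A'),\qquad A(\{dA>4\,dA'\})\le4H^2(A,A').\tag{6}$$
The first follows from $a\le2a'+2(\sqrt a-\sqrt{a'})^2$. The second holds because $(\sqrt a-\sqrt{a'})^2\ge a/4$ when $a>4a'$.

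### A.1 Two lemmas on additive functions

In this subsection, $y_1,\dots,y_k$ are independent variables on a probability space that may carry further randomness. A function is *additive* if it has the form $\sum_ju_j(y_j)$. The orthogonal projection onto the additive functions in $L^2$ is
$$\Pi f=\mathbb Ef+\sum_j\big(\mathbb E[f\mid y_j]-\mathbb Ef\big).$$
It acts on vectors coordinatewise.

The first lemma removes a truncation. It uses a four-point identity familiar from direct sum testing (Dinur & Golubev, 2019).

**Lemma 1.** *Let $f$ be a random variable with $|f|\le4$, and let $A$ be real-valued and additive, but not necessarily integrable. Put $\Delta=\min(|f-A|,1)$. Then $\|f-\Pi f\|_2\le100\|\Delta\|_2$.*

*Proof.* Let $g(y)$ be $A(y)$ clipped to $[-4,4]$. Then $|f-g|\le8\Delta$ and $\min(|g-A|,1)\le\Delta$.

Let $y'$ be an independent copy of $y$, and let $J$ be an independent, uniformly random subset of $\{1,\dots,k\}$. Obtain $u,u'$ from $y,y'$ by exchanging their coordinates outside $J$. All four points have the law of $y$. Put
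$$Dg=g(y)+g(y')-g(u)-g(u').$$
We have $DA=0$ and $|Dg|\le16$. Hence $|Dg|$ is at most $16$ times the sum of $\min(|g-A|,1)$ over the four points, and $\|Dg\|_2\le64\|\Delta\|_2$.

Write $g=\sum_Tg_T$ for the orthogonal Hoeffding decomposition, indexed by subsets $T$ of $\{1,\dots,k\}$. Then
$$\mathbb E[Dg\mid y,J]=g+\mathbb Eg-\mathbb E[g\mid y_J]-\mathbb E[g\mid y_{J^c}]=\sum_{T\text{ meets }J\text{ and }J^c}g_T.$$
Each $T$ with $|T|\ge2$ meets both sets with probability at least $1/2$. Therefore $\|Dg\|_2^2\ge\frac12\|g-\Pi g\|_2^2$. We conclude that
$$\|f-\Pi f\|_2\le\|f-g\|_2+\|g-\Pi g\|_2\le(8+64\sqrt2)\|\Delta\|_2.\qquad\square$$

The second lemma is a vector analogue of the theorem of Friedgut, Kalai & Naor (2002). See Jendrej et al. (2015) for scalar versions on general product spaces.

**Lemma 2.** *Let $U=(U_0,\dots,U_m)$ be a random vector with $|U|\le1$ and $U_aU_b=0$ whenever $|a-b|>1$. Suppose that $\mathbb E|U|^2\ge1/4$ and $\mathbb E\,UU^\top\preceq\beta\,\mathrm{Id}$. Then, with an absolute constant $C$,*
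$$\min_j\mathbb E\big|U-\mathbb E[U\mid y_j]\big|^2\le C\big(\mathbb E|U-\Pi U|^2+\beta\big).$$

*Proof.* Put $S_j=\mathbb E[U\mid y_j]-\mathbb EU$ and $S=\sum_jS_j$. The $S_j$ are independent and centered, and $|S_j|\le2$. The matrix bound gives $|\mathbb EU|^2\le\beta$, so
$$\eta:=\mathbb E|U-S|^2\le\mathbb E|U-\Pi U|^2+\beta.$$
The claim is trivial if $\eta>1/8$, so assume otherwise. Since $S$ is an orthogonal projection of $U$, we have $\mathbb E\,SS^\top\preceq\beta\,\mathrm{Id}$. With $v_j=\mathbb E|S_j|^2$, we also have
$$v:=\sum_jv_j=\mathbb E|U|^2-\eta\in[1/8,1].$$
Define the following sums over ordered pairs:
$$T=\sum_{j\ne l}v_jv_l,\qquad W=\sum_{j\ne l}S_jS_l^\top.$$
Let $\widetilde W$ be $W$ with the entries $|a-b|\le1$ set to zero. We estimate $\mathbb E|\widetilde W|^2$ from both sides.

*Lower bound.* The matrices $S_jS_l^\top+S_lS_j^\top$, for $j<l$, are entrywise orthogonal in $L^2$. Each has second moment $2v_jv_l+2\mathbb E\langle S_j,S_l\rangle^2$. Hence $T\le\mathbb E|W|^2\le2T$.

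Let $\sigma_a=(\mathbb E\,SS^\top)_{aa}$, so that $\sigma_a\le\beta$ and $\sum_a\sigma_a\le1$. The same orthogonality gives $\mathbb EW_{ab}^2\le2\sigma_a\sigma_b$. Summing over $|a-b|\le1$ yields
$$\mathbb E|\widetilde W|^2\ge T-6\beta.$$

*Upper bound.* We have $SS^\top=W+\sum_jS_jS_j^\top$. The last sum is orthogonal to $\widetilde W$ in $L^2$, because some index occurs exactly once in each term of the inner product. Moreover, $U^\top\widetilde WU=0$ by the assumption on $U$. As $\widetilde W$ is symmetric,
$$\mathbb E|\widetilde W|^2=\mathbb E\,S^\top\widetilde WS=\mathbb E\,(S-U)^\top\widetilde W(S+U)\le\sqrt\eta\,\big(\mathbb E|S+U|^2|W|^2\big)^{1/2}.$$
Now expand
$$\mathbb E|S|^2|W|^2=\sum_{j_1,j_2}\ \sum_{j_3\ne j_4}\ \sum_{j_5\ne j_6}\mathbb E\,\langle S_{j_1},S_{j_2}\rangle\langle S_{j_3},S_{j_5}\rangle\langle S_{j_4},S_{j_6}\rangle.$$
A term vanishes if some index occurs exactly once. Every other term has two or three distinct indices, and it is at most $4\prod v_j$, where the product is over the distinct indices. There are at most $40$ such patterns of coincidences, and each contributes at most $4T$ because $v\le1$. Hence $\mathbb E|S|^2|W|^2\le160T$, and so $\mathbb E|S+U|^2|W|^2\le324T$.

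Together, the two bounds give $T-6\beta\le18\sqrt{\eta T}\le T/2+162\eta$. Thus $T\le12\beta+324\eta$. Let $j$ maximize $v_j$. Then $T=\sum_lv_l(v-v_l)\ge v(v-v_j)$, so $v-v_j\le8T$. Finally,
$$\mathbb E\big|U-\mathbb E[U\mid y_j]\big|^2\le\mathbb E|U-S_j|^2=\eta+v-v_j\le\eta+8T.\qquad\square$$

### A.2 An entangled autoencoder fits few distributions

**Proposition 1.** *Let $d\delta\le1$. Fix an autoencoder $h$ and $\gamma>0$, and suppose that $\pi=\Pr_\theta(\mathrm{Gap}(h;P_\theta)<\gamma)$ is positive. Then, with $C_0$ depending only on $\Lambda$,*
$$\mathrm{Err}_m(h;P_0)\le C_0\left(\frac\gamma{\delta^2}+\frac{d+\log(1/\pi)}m\right).$$

*Proof.* Since $\mathrm{Err}_m\le d\le\delta^{-2}$, we may assume that $\gamma\le1/(8\Lambda)$. Write $Q_\theta(dx,dy)=P_\theta(dx)q(dy\mid x)$. The exponent in (2) has absolute value at most $d\delta\le1$, so
$$e^{-2}\le dQ_\theta/dQ_0\le e^2.\tag{7}$$

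*Step 0: notation.* Put $F(s)=(\psi_a(s))_{a=0}^m$. At most two adjacent entries of $F(s)$ are nonzero, and they sum to one. Hence $1/2\le|F(s)|^2\le1$. Let $\bar F_i=\int F\,d\mu_i$, and let $\Phi$ be the concatenation of the $d$ vectors $F(z_i)-\bar F_i$.

By Jensen's inequality and (1), $\int\langle t,F\rangle^2d\mu_i\le\sum_at_a^2\int\psi_a\,d\mu_i\le\Lambda|t|^2/m$. The blocks of $\Phi$ are independent and centered under $\bigotimes_i\mu_i$. So (D1) gives, for vectors $t$ of the appropriate length,
$$\mathbb E_{Q_0}\langle t,\Phi\rangle^2\le\Lambda^2|t|^2/m,\qquad\mathbb E_{Q_0}\langle t,F(z_i)\rangle^2\le\Lambda^2|t|^2/m.\tag{8}$$

Let $\Theta$ be the set of $\theta\in[-\delta,\delta]^{d(m+1)}$ with $\mathrm{Gap}(h;P_\theta)<\gamma$. It is relatively open by (3). Fix $\theta^\circ\in\Theta$ and a product measure $\nu^\circ$ such that $Q^\circ=Q_{\theta^\circ}$ and $M=M_{\nu^\circ}$ satisfy $H^2(Q^\circ,M)<\gamma$.

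Put $R(dx,dy)=\nu^\circ(dy)p(dx\mid y)$. The codes are independent under $R$, and $\Lambda^{-1}\le dM/dR\le\Lambda$. From now on, $\Pi$ and $\|\cdot\|_2$ refer to $R$.

Let $G=\{dM\le4\,dQ^\circ\}$. By (6), $R(G^c)\le4\Lambda\gamma$. By (7), $R\le4e^2\Lambda Q_0$ on $G$. Put $V=\mathbf 1_G\Phi$, with blocks $V_1,\dots,V_d$, and put $\beta=4e^2\Lambda^3/m$. Define
$$N(t)=\|\langle t,V-\Pi V\rangle\|_2,\qquad\varepsilon_i=\mathbb E_R|V_i-\Pi V_i|^2.$$
By (8), $N$ is a seminorm with $N(t)\le\sqrt\beta\,|t|$.

*Step 1: $N(\theta-\theta^\circ)\le C\sqrt\gamma$ for every $\theta\in\Theta$.* Choose a product measure $\nu$ with $H^2(Q_\theta,M_\nu)<\gamma$. We have $Q_\theta=e^fQ^\circ$, where $f$ equals $\langle\theta-\theta^\circ,\Phi\rangle$ plus a constant, and $|f|\le4$ everywhere.

Let $\rho_j$ be the density of the absolutely continuous part of $\nu_j$ with respect to $\nu_j^\circ$. The measures $M_\nu$ and $M$ share their decoder and their interaction. The absolutely continuous part of $M_\nu$ with respect to $M$ therefore has density
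$$\rho(y)=\frac{Z_{\nu^\circ}}{Z_\nu}\prod_j\rho_j(y_j).$$
Taking densities with respect to a common dominating measure, we obtain
$$\|\sqrt\rho-e^{f/2}\|_{L^2(M)}\le\Big(\int\big(\sqrt{dM_\nu}-e^{f/2}\sqrt{dM}\big)^2\Big)^{1/2}\le H(M_\nu,Q_\theta)+e^2H(Q^\circ,M)\le(1+e^2)\sqrt\gamma.$$

Let $A(y)=\log(Z_{\nu^\circ}/Z_\nu)+\sum_j\log\rho_j(y_j)$, with each $\log0$ replaced by $0$. This function is additive, and
$$|\sqrt\rho-e^{f/2}|\ge e^{-2}(1-e^{-1/2})\min(|f-A|,1).$$
Indeed, the left side equals $e^{f/2}|e^{(A-f)/2}-1|$ where $\rho>0$, and it is at least $e^{-2}$ where $\rho=0$. Since $R\le\Lambda M$, Lemma 1 gives $\|f-\Pi f\|_2\le C\sqrt\gamma$.

The functions $\langle\theta-\theta^\circ,V\rangle$ and $\langle\theta-\theta^\circ,\Phi\rangle$ agree on $G$ and differ by at most $4d\delta\le4$ elsewhere. As $R(G^c)\le4\Lambda\gamma$, the claim follows.

*Step 2: the sum of the $\varepsilon_i$ is small.* The function $\varphi(\theta)=N(\theta-\theta^\circ)$ is convex and $\sqrt\beta$-Lipschitz. By Step 1, it is at most $C\sqrt\gamma$ with probability at least $\pi$. Hence (5) gives
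$$\operatorname{med}\varphi\le C\sqrt\gamma+4\delta\sqrt{\beta\log(4/\pi)},\qquad\mathbb E(\varphi-\operatorname{med}\varphi)^2\le64\delta^2\beta.$$
On the other hand, $N^2$ is a nonnegative quadratic form with trace $\sum_i\varepsilon_i$. The coordinates of $\theta$ are independent with variance at least $\delta^2/3$, so $\mathbb E\varphi^2\ge(\delta^2/3)\sum_i\varepsilon_i$. Therefore
$$\sum_i\varepsilon_i\le C\left(\frac\gamma{\delta^2}+\frac{1+\log(1/\pi)}m\right).\tag{9}$$

*Step 3: each factor is read from one code.* Fix $i$ and put $U=\mathbf 1_GF(z_i)$. Then $U=V_i+\bar F_i-\mathbf 1_{G^c}\bar F_i$, so
$$\mathbb E_R|U-\Pi U|^2\le2\varepsilon_i+8\Lambda\gamma.$$
We also have $\mathbb E_R|U|^2\ge R(G)/2\ge1/4$, and $\mathbb E_RUU^\top\preceq\beta\,\mathrm{Id}$ by (8). Lemma 2 gives an index $j$ such that $\hat U=\mathbb E_R[U\mid y_j]$ satisfies
$$\mathbb E_R|U-\hat U|^2\le C(\varepsilon_i+\gamma+1/m).$$

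Choose a sequence $s_1,s_2,\dots$ in $[0,1]$ whose images under $F$ are dense in $F([0,1])$. Let $w(y_j)$ be the first $s_l$ with $|F(s_l)-\hat U|<1/2$, or $0$ if there is none.

Suppose that $G$ occurs and $|U-\hat U|<1/2$. Then such an $s_l$ exists, and $|F(w)-F(z_i)|<1$. Two values of $F$ with disjoint supports are at distance at least $1$. So the supports of $F(w)$ and $F(z_i)$ meet, and $|w-z_i|<2/m$.

By Markov's inequality, the event $\mathcal E=\{|w(y_j)-z_i|\ge2/m\}$ therefore has $R(\mathcal E)\le C(\varepsilon_i+\gamma+1/m)$. By (6) and (7), $Q_0(\mathcal E)\le2e^2(\Lambda R(\mathcal E)+\gamma)$. Summing over $i$, and using (9) and $d\le\delta^{-2}$, proves the proposition. $\square$

### A.3 Conclusion of the proof

Define
$$X(h,\theta)=m\left(\frac{\mathrm{Err}_m(h;P_0)}{C_0}-\frac{\mathrm{Gap}(h;P_\theta)}{\delta^2}\right)-d.$$
For fixed $h$ and $u\ge0$, the event $X>u$ is the event $\mathrm{Gap}(h;P_\theta)<\gamma$ with
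$$\gamma=\delta^2\big(\mathrm{Err}_m(h;P_0)/C_0-(d+u)/m\big).$$
If its probability $\pi$ is positive, then $\gamma>0$, and Proposition 1 gives $\log(1/\pi)\ge u$. Thus
$$\Pr_\theta\big(X(h,\theta)>u\big)\le e^{-u}.\tag{10}$$
By (7), we also have $\mathrm{Err}_m(h;P_\theta)\le e^2\,\mathrm{Err}_m(h;P_0)$.

For part (ii), take $u=K(h)+\log(1/\alpha)$ in (10) and apply a union bound.

For part (i), we use the change of measure common in information-theoretic generalization bounds (Xu & Raginsky, 2017). By (10), $e^{X/2}$ has expectation at most $2$ when $h$ and $\theta$ are drawn independently from their marginals. The Donsker–Varadhan inequality then gives $\mathbb EX/2\le I(h;\theta)+\log2$ under their joint law. Rearranging proves the claim. $\square$

## B Proofs of Theorem 2 and Corollary 1

**Lemma 3.** *Let $d\delta\le1$ and $k\ge d$. If every code takes at most $B\le m^2/(400\Lambda^2)$ values, then $\mathrm{Dis}_m(h;P_\theta)\le2\,\mathrm{Err}_m(h;P_\theta)$.*

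*Proof.* Since $\mathrm{Dis}_m\le1$, we may assume that $\mathrm{Err}_m<1/2$. Take any indices and readouts whose error probabilities sum to less than $1/2$.

An open interval of radius $2/m$, intersected with $[0,1]$, is covered by five of the windows in (1). Suppose that two factors used the same code. Both readouts could then be correct only when this pair of factors lies in one of $B$ fixed squares of side $4/m$. By independence and (7), this has probability at most $e^2B(5\Lambda/m)^2<1/2$, a contradiction. So the indices are distinct, and a union bound gives $\mathrm{Dis}_m\le\mathrm{Err}_m$. $\square$

**Proof of Theorem 2.** We bound the two terms of Theorem 1(i) and then apply Lemma 3.

*Information.* Tilting a measure by a function with values in $[-\delta,\delta]$ gives KL divergence $\int_0^1t\,\sigma^2(t)\,dt$ from the original measure. Here $\sigma^2(t)\le\delta^2$ is the variance of the function under the tilt of strength $t$. By independence of the factors, $\mathrm{KL}(P_\theta\|P_0)\le d\delta^2/2$.

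The training sample, and hence the pool, therefore holds at most $n_0d\delta^2/2$ nats about $\theta$. The index of $\hat h$ in the pool adds at most $K$. So
$$I(\hat h;\theta)\le K+n_0d\delta^2/2.$$

*Gap.* We adapt the argument of Barron & Cover (1991) to the ELBO. Condition on $\theta$ and on the pool, and assume that $\kappa<\infty$. Let $p_\theta$ be the data density, and put
$$\mathcal L_{h,\nu}=\log p_\theta-\mathrm{ELBO}_{h,\nu},\qquad H^2_{h,\nu}=H^2(Q,M_\nu).$$
Then $\mathbb E\mathcal L_{h,\nu}=\mathrm{KL}(Q\|M_\nu)$. Jensen's inequality over $y\sim q(\cdot\mid x)$ gives
$$\mathbb E\,e^{-\mathcal L_{h,\nu}(x)/2}\le\int\sqrt{dQ\,dM_\nu}=1-\tfrac12H^2_{h,\nu}\le e^{-H^2_{h,\nu}/2}.\tag{11}$$

Round a factorized prior $\nu$ to the factorized prior $\nu'$ with $\nu'_j(b)\propto\lfloor n\nu_j(b)\rfloor+1$. There are at most $(n+1)^{kB}$ rounded priors. Since $\nu'_j\ge e^{-B/n}\nu_j$, rounding lowers the total ELBO of the sample by at most $kB$.

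Let $\mathcal L_*$ be the loss of a pair that attains $\kappa$. The refitted prior maximizes the total ELBO among factorized priors. So the selected autoencoder, with its rounded prior, has total loss at most $\sum_t\mathcal L_*(x_t)+kB$. Hence
$$\exp\Big(\frac n2\mathrm{Gap}(\hat h;P_\theta)-\frac12\sum_t\mathcal L_*(x_t)-\frac{kB}2\Big)\le\sum_{h,\nu'}\exp\Big(\frac n2H^2_{h,\nu'}-\frac12\sum_t\mathcal L_{h,\nu'}(x_t)\Big).$$
By (11), the right side has expectation at most $e^K(n+1)^{kB}$. Jensen's inequality now gives
$$\mathbb E\,\mathrm{Gap}(\hat h;P_\theta)\le\kappa+\frac{2K+2kB\log(n+1)+kB}n.$$
Averaging over $\theta$ and the pool completes the proof. $\square$

**Proof of Corollary 1.** Constants in this proof depend only on $L$ and $\psi$. Write $m=2^\ell$, and condition on all levels of (4) other than $\ell$. The data then follows (2) with $\delta=\tau m^{-3/2}$. The corresponding base densities are at most $e^{L+2}$, so (1) holds with $\Lambda=2e^{L+2}$. Since $m\ge d$, we have $d\delta\le1$.

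The sum $\sum_\ell2^\ell\delta_\ell$ is bounded by an absolute constant, so every $\log p_i$ is $L'$-Lipschitz for a constant $L'$. Put $B=\lfloor m^2/(400\Lambda^2)\rfloor$. For large $C_1$, we have $B\ge L'$ and $B\ge m^2/(800\Lambda^2)$. As the common dominating measure, take the sum over the family of the output distributions under uniform $z$.

Consider the $B$-level autoencoder of the true generator, with the true bin probabilities as its prior. Let $\bar p_i$ be the average of $p_i$ on each bin. Then $dQ/dM_\nu=\prod_ip_i(z_i)/\bar p_i(z_i)$. Bounding each KL divergence by the $\chi^2$ divergence gives
$$\kappa\le\sum_i\mathrm{KL}(p_i\|\bar p_i)\le d\,(e^{L'/B}-1)^2\le Cd/m^4.$$
Theorem 2, with $n_0=0$, $k=d$ and $K\le m$, yields
$$\mathbb E\,\mathrm{Dis}_m\le C\left(\frac d{\tau^2m}+\frac{d\,m^5\log(n+1)}{\tau^2n}+\frac{K+d}m\right).$$
This is at most $\varepsilon$ when $C_1$ and $C_2$ are large. $\square$

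## C Proof of Theorem 3

As $\mathcal H$ is countable, it suffices to treat one fixed $h$.

(i) For all large $\ell$ we have $d\delta_\ell\le1$. Conditionally on the other levels, the data follows (2) with $m=2^\ell$, and (1) holds with $\Lambda=2e^2\max_i\|p_i^0\|_\infty$. Apply Theorem 1(ii) to the class $\{h\}$, with $K(h)=0$ and $\alpha=2^{-\ell}$. By the Borel–Cantelli lemma, almost surely, for all large $\ell$,
$$\mathrm{Err}_{2^\ell}(h;P)\le C\big(\mathrm{Gap}(h;P)/\delta_\ell^2+(d+\ell)2^{-\ell}\big).$$
If the gap is zero, the right side tends to zero. For each $i$, some index $j(i)$ attains the minimum in the definition of $\mathrm{Err}_{2^\ell}$ for infinitely many $\ell$. Thus $z_i$ is a limit in probability of functions of $y_{j(i)}$, and so it is almost surely such a function.

(ii) A zero gap makes the law of $y$ a limit in total variation of product measures. Hence the codes are independent. Let $I_j=\{i:j(i)=j\}$. By (i), $z_{I_j}$ is a function of $y_j$, and the other factors are functions of the other codes. The pair $(y_j,z_{I_j})$ is therefore independent of the other factors.

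Since the generator and the encoder are deterministic, $y_j$ is a function of $z$. For every bounded function $g$, it follows that
$$g(y_j)=\mathbb E[g(y_j)\mid z]=\mathbb E[g(y_j)\mid z_{I_j}].$$
So $y_j$ and $z_{I_j}$ are functions of each other, up to null sets. In particular, $y_j$ is constant exactly when $I_j$ is empty. The nonempty sets $I_j$ form the required partition. $\square$

## D Proof of Theorem 4

The construction is a localized version of the entangling maps of Hyvärinen & Pajunen (1999) and Locatello et al. (2019).

Put $s=r/m$. Given a coefficient vector $\theta'$, let $G_i$ be the distribution function of $z_i$ under $P_{\theta'}$, conditioned on $z_i<s$. Define a deterministic encoder by $y_d=z_d$ and, for $i<d$,
$$y_i=\begin{cases}s\cdot\big((G_i(z_i)+z_d)\bmod1\big),&z_i<s,\\ z_i,&z_i\ge s.\end{cases}$$
This is a bijection of $[0,1)^d$. Let $h_{\theta'}$ consist of this map and its inverse. It depends only on the $(d-1)r=mE$ coefficients $\theta'_{ia}$ with $i<d$ and $a<r$.

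*Fit.* Under $P_{\theta'}$ and given $z_d$, the codes $y_1,\dots,y_{d-1}$ are independent. Their laws do not depend on $z_d$, because $G_i(z_i)$ is uniform given $z_i<s$. Hence $\mathrm{Gap}(h_{\theta'};P_{\theta'})=0$.

*Error.* Consider $h_{\theta'}$ under any $P_\theta$, and fix $i<d$. Since $\delta\le1/2$, each marginal density $p_l$ varies by a factor of at most $e$.

A code $y_j$ with $j\ne i$ is independent of $z_i$. A readout from it succeeds with probability at most $4e/m$.

Given a value $y_i<s$, the density of $z_i$ on $[0,s)$ is proportional to
$$p_i(z_i)\,p_d\big((y_i/s-G_i(z_i))\bmod1\big),$$
and so it is at most $e^2/s$. A readout from $y_i$ then succeeds with conditional probability at most $4e^2/r\le30/r\le1/2$. The event $y_i<s$ has probability at least $s/e$.

Each factor $i<d$ therefore contributes at least $s/6$ to the error. When $r=m$, it contributes at least $1-30/m$.

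Part (i) follows by letting the $mE$ relevant coefficients range over $\{-\delta,\delta\}$.

For part (ii), let $\theta'$ be $\theta$ with these coefficients set to zero. Then $h_{\theta'}$ is the same autoencoder for every $\theta$. By (3), its gap under $P_\theta$ is at most $H^2(P_\theta,P_{\theta'})$.

For $i<d$, let $u,u'\in L^2[0,1]$ be the square roots of the two unnormalized densities of $z_i$. Then $\|u-u'\|^2\le s\delta^2/2$ and $\|u\|^2\ge e^{-1/2}$. The squared Hellinger distance between the two marginals is at most $4\|u-u'\|^2/\|u\|^2\le4s\delta^2$. Squared Hellinger distance is subadditive over products, so the gap is at most $4(d-1)s\delta^2=4\delta^2E$. $\square$
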